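# How Often Must a Conservative Learner Return to Its Baseline?

Claude

*Autonomous unpublished manuscript*

## Abstract

In conservative bandits and reinforcement learning (RL), the agent must keep its cumulative value close to that of a baseline policy. If the baseline's suboptimality gap is known, it is optimal to play the baseline for a while and then launch a learning algorithm once. We determine what happens when the gap is unknown and only $m$ launches are allowed. For multi-armed bandits, we find the high-probability minimax regret up to absolute constants for every $m$. For tabular MDPs and linear bandits on the ball, we find it up to logarithmic factors. All upper bounds come from one black-box reduction. The trade-off is not determined by the non-conservative regret: it also depends on how quickly the optimal value can be estimated. On the $d$-dimensional ball, this produces a term in $d^{3/2}$ where the regret alone would suggest $d^2$.

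## 1 Introduction

A conservative agent is given a baseline policy of known value $\mu_0$. At all times, its cumulative value must be at least a $(1-\alpha)$ fraction of the baseline's (Wu et al., 2016). Each baseline episode therefore adds $a:=\alpha\mu_0$ to a budget that exploration can spend.

Yang et al. (2022) turn a learner with regret $C\sqrt T$ into a conservative one with regret
$$\widetilde O\Big(C\sqrt T+\frac{C^2\Delta_0}{a(a+\Delta_0)}\Big),$$
where $\Delta_0$ is the baseline's gap. When $\Delta_0$ is known, their Budget-Exploration algorithm collects the whole budget first and then launches the learner once. When $\Delta_0$ is unknown, their LCBCE algorithm attains the same bound by returning to the baseline whenever the budget runs short.

Knowledge of $\Delta_0$ thus appears to be worth nothing. However, each return to the baseline means withdrawing a product or suspending a trial, and the analysis does not count these returns. We ask: **without knowing $\Delta_0$, what is the smallest regret attainable with $m$ launches?**

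### 1.1 Our Contributions

Let $\delta$ be the failure probability and $L=\log(1/\delta)$. Table 1 summarizes the results.

| Setting | Unlimited launches (Yang et al., 2022) | At most $m$ launches (this work) | Lower bound matches up to |
|---|---|---|---|
| $K$-armed bandits | $K/a$ | $\frac La\big[K+\big(\frac Km+\sqrt K\big)a^{-1/m}\big]$ | constants |
| Linear bandits on the ball | $d^2/a$ | $\frac1a\big[d^2+d^{3/2}(\sqrt d/a)^{1/m}\big]$ | logarithms |
| Tabular MDPs | $SAH^3/a$ | $\frac{SAH^3}{a}(H/a)^{1/m}$ | logarithms |
| Low-rank MDPs | $d^3H^4/a$ | $\frac{d^3H^4}{a}(H/a)^{1/m}$ | upper bound only |

*Table 1: The term added to the non-conservative regret, in the worst case over $\Delta_0$ and for long horizons. The theorems give the dependence on $T$. Logarithms are omitted except in our $K$-armed bound.*

**Lower Bounds.**

- With $K$ arms, staying within a constant factor of the optimal regret at every horizon takes
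$$\Theta\Big(\frac{\log(1/a)}{\log(1+\min\{K,\log(1/a)\})}\Big)$$
launches. Problems with more arms need fewer launches to reach their optimal rate.
- For fixed $K$ and $a=T^{-1/2}$, regret $\widetilde O(\sqrt T)$ requires $\Omega(\log T/\log\log T)$ policy switches. Without the constraint, $O(\log\log T)$ suffice.

**Upper Bounds.**

- One reduction gives every entry of the table. It needs no lower confidence bounds on individual policies.
- On the ball, $1+\lceil 2\log(1/a)/\log d\rceil$ launches recover the unrestricted rate up to logarithms. A bandit with $d^2$ arms has the same unrestricted rate, but loses a power of $1/a$ for every fixed $m$.

### 1.2 Main Difficulties and Technique Overview

**Lower bounds.** Launches must be counted along a single run, so one instance has to be hard at many scales at once. At each scale, the regret guarantee sets a deadline for a certain amount of exploration, and the constraint prescribes how many baseline episodes must precede it. We choose the scales so that these requirements interlace. On the ball, the deadlines come from a $\chi^2$ component in the posterior of $\|\theta\|^2$ that adaptive sampling cannot remove cheaply.

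**Upper bounds.** On each return to the baseline, we collect a budget inversely proportional to an upper confidence bound on $\Delta_0+a$. The factor $1/m$ comes from a time-weighted regret bound, which shows that a learner cannot meet its worst case in every launch.

### 1.3 Related Work

Conservative exploration has been studied for multi-armed bandits (Wu et al., 2016), linear bandits (Kazerouni et al., 2017; Garcelon et al., 2020a), MDPs (Garcelon et al., 2020b) and general function classes (Deb et al., 2024). Li et al. (2023) impose the constraint in each episode. To our knowledge, none of these works limits the number of launches. We take from Garcelon et al. (2020a) the idea of tracking the budget through observed rewards and a martingale bound.

Limited adaptivity without a conservative constraint is studied by Cesa-Bianchi et al. (2013), Perchet et al. (2016) and Simchi-Levi and Xu (2019). Closest in spirit, Jiang and Ma (2025) show that an unknown margin parameter becomes costly under batching. The exponent $1/m$ is the familiar one from geometric guessing, as in online bidding (Chrobak et al., 2008).

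Kong et al. (2020) showed, for contextual bandits, that the optimal value can be easier to estimate than an optimal policy. Our ball construction uses a Gaussian prior, following Rusmevichientong and Tsitsiklis (2010). High-probability regret lower bounds of order $\sqrt{KLT}$ appear in Gerchinovitz and Lattimore (2016).

## 2 Preliminaries

**Notations.** The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. The symbol $\widetilde O$ also hides logarithms of $T$, $1/\delta$ and the problem size.

**Protocol.** In each of $T$ episodes, the agent plays either the baseline $\pi_0$ or a policy from a set $\Pi$. Episodes of the second kind are *exploratory*. A policy $\pi\in\Pi$ has value $V^\pi\in[-1,1]$, and its observed return is $V^\pi$ plus conditionally 1-sub-Gaussian noise. The agent may randomize its choices.

As in Appendix A of Yang et al. (2022), the baseline is a separate option. Its value $\mu_0\in(0,1]$ is known, and playing it reveals nothing about the environment. We write
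$$V^\circ=\max_{\pi\in\Pi}V^\pi,\qquad V^\star=\max\{V^\circ,\mu_0\},\qquad \Delta_0=V^\star-\mu_0,\qquad \tau=\mu_0-a.$$

**Multi-armed bandits.** There are $K\ge1$ arms with means in $[0,1]$. Rewards are all Bernoulli or all Gaussian with unit variance. Our results hold in both cases.

**Linear bandits on the ball.** Here $\Pi$ is the unit ball of $\mathbb R^d$ and $V^x=\langle\theta,x\rangle$ with $\|\theta\|\le1$. The noise is standard Gaussian.

**MDPs.** We consider time-inhomogeneous MDPs with horizon $H$, a fixed initial state and rewards in $[0,1]$. They are either tabular, with $S$ states and $A$ actions, or low-rank with known $d$-dimensional features (Jin et al., 2020). The set $\Pi$ consists of the deterministic policies. We rescale returns to $[0,1]$ when applying the theorems and undo the scaling in Table 1.

## 3 General Framework for Limited Launches

The regret is $R_T=\sum_{t\le T}(V^\star-V^{\pi_t})$. Let $T_0(t)$ count the baseline episodes up to time $t$. The conservative constraint is
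$$aT_0(t)\ \ge\sum_{s\le t:\ \pi_s\ne\pi_0}(\tau-V^{\pi_s})\qquad\text{for all }t\le T.\tag{1}$$

**Definition 1.** A *launch* is a maximal run of consecutive exploratory episodes. An algorithm is *$(m,R)$-good* if, in every environment and with probability at least $1-\delta$, it satisfies (1), makes at most $m$ launches, and has $R_T\le R$. Let $R_m^\star$ be the infimum of such $R$, and let $R^\star_\infty$ be the value with no limit on launches.

All our bounds involve
$$\Gamma_m(Q,\kappa)=Q\min\big\{(\kappa/a)^{1/m},\ (\kappa T/Q)^{1/(m+1)}\big\}.$$
This is increasing in $Q$ and $\kappa$. Multiplying either argument by $c\ge1$ increases it by a factor of at most $c$. Rearranging gives
$$R\ge\Gamma_m(Q,\kappa)\iff (R/Q)^m\ge\kappa\min\{1/a,\ T/R\}.\tag{2}$$

**Lemma 1.**

(a) Let $s_0,\dots,s_m$ be exploratory episodes with $T_0(s_j)\ge s_{j-1}$ for $1\le j\le m$. Then there are at least $m+1$ launches.

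(b) Suppose some environment has $\Delta_0\ge1/4$, and $1\le R\le T/5$. In every environment, an $(m,R)$-good algorithm explores by episode $5R$ with probability at least $1-\delta$.

*Proof.* (a) Since $T_0(s_{j-1})<s_{j-1}\le T_0(s_j)$, a baseline episode lies after $s_{j-1}$ and before $s_j$.

(b) The first exploratory episode has the same law in all environments. When $\Delta_0\ge1/4$, waiting for $\lfloor4R\rfloor+1\le 5R$ episodes incurs regret above $R$. ∎

## 4 Regret Lower Bounds

Throughout this section, $\mu_0=1/2$ and $0<a\le2^{-9}$.

**Theorem 1 (Multi-armed bandits).** Suppose $T\ge KL/a$ and $\delta\le(8K\log T)^{-4}$, with $T\ge3$. For every $m\ge1$,
$$R_m^\star\gtrsim\sqrt{KLT}+\frac{KL}{a}+\Gamma_m\Big(\Big(\frac Km+\sqrt K\Big)\frac La,\ 1\Big).$$

**Proof Sketch.** An arm within $\epsilon$ of the baseline must be pulled about $L/\epsilon^2$ times by episode $R/\epsilon$. Suppose $K/m$ arms lie $\epsilon$ below the baseline, for each of $m$ values of $\epsilon$. Then each scale costs a budget of order $KL/(m\epsilon)$.

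If instead all arms have value $\tau$, exploration costs nothing. However, the agent cannot exclude a common downward shift of $\epsilon/\sqrt K$, so it must still hold a budget of order $\sqrt KL/\epsilon$. In either case, Lemma 1 forces a new launch at each scale. See Appendix A.1.

**Corollary 1 (Tabular MDPs).** Let $S\ge6$, $A\ge2$ and $H\ge6\log_2S$. Measure returns in units of $\lfloor H/3\rfloor$. Then Theorem 1 holds for tabular MDPs with some $K\asymp SAH$.

*Proof.* We use the construction of Domingues et al. (2021). The agent leaves a waiting state at one of the first $\lfloor H/3\rfloor$ stages and descends a deterministic binary tree with $\Theta(S)$ leaves. Each triple (stage, leaf, action) has its own probability of leading to a good absorbing state rather than a bad one. The only reward is 1 in the good state, in each of the last $\lfloor H/3\rfloor$ stages. This is exactly a Bernoulli bandit with $\Theta(SAH)$ arms. ∎

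**Theorem 2 (The ball).** Suppose $T\ge d^2/a$, $d\ge128\log T$ and $\delta\le1/(10\log T)$. For every $m\ge1$,
$$R_m^\star\gtrsim d\sqrt T+\frac{d^2}{a}+\frac{\Gamma_m(d^{3/2}/a,\ \sqrt d)}{\sqrt{\log T}}.$$

**Proof Sketch.** After exploration regret $B$, the posterior variance is still of order at least $d/B$ in half of all directions. Actions are then suboptimal by about $d^2/B$, and $\|\theta\|^2$ is uncertain by about $d^{3/2}/B$. The second quantity sets the intermediate deadlines. The first sets the budget that the last launch needs. See Appendix A.2.

## 5 Upper Bounds

### 5.1 The Gap-Scaled Deposits Algorithm

Put $\sigma=2\sqrt{\log(4(1+\log_2T)/\delta)}$, so that $\sigma\ge2$. Consider a non-conservative learner on $\Pi$. Let $V_j$ and $Y_j$ be the value and the return of its $j$-th episode.

**Assumption 1.** There are $C\ge\sigma$ and $E>0$ such that, with probability at least $1-\delta/2$:

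(i) $\sum_{j\le T}(V^\circ-V_j)/\sqrt j\le C$.

(ii) After each episode $n\ge C^2$, the learner reports $U_n\in[\mu_0,1]$ with $V^\star\le U_n\le V^\star+E/\sqrt n$.

We set $U_n=1$ for $n<C^2$.

Part (i) implies regret at most $C\sqrt n$ for all $n\le T$. Conversely, such a bound with constant $C'$ gives (i) with $C=C'(2+\log T)$, by summation by parts.

Part (ii) is optional. Without it, take $U_n=\frac1n\sum_{j\le n}Y_j+2C/\sqrt n$, clipped to $[\mu_0,1]$. On the event used in our proof, this satisfies (ii) with $E=3C$.

> **Algorithm 1: Gap-Scaled Deposits**
>
> **Input:** a learner, a launch limit $m$ and a parameter $P$.
>
> Let $n$ and $T_0$ count the learner's and the baseline's episodes so far. Repeat until time $T$:
>
> 1. If $\sum_{j\le n}(\mu_0-Y_j)>2C\sqrt n$, play $\pi_0$ until the end.
> 2. Otherwise, if $Z:=aT_0+\sum_{j\le n}(Y_j-\tau)-\sigma\sqrt n\ge2$, run the learner for one episode.
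> 3. Otherwise, raise an *alarm*. If this is alarm $m+1$, play $\pi_0$ until the end. If not, set $G=\min\{U_n-\tau,\ 12C/\sqrt n\}$ and make a *deposit*: play $\pi_0$ for $\lceil P/(aG)\rceil$ episodes.

**Theorem 3.** Under Assumption 1, let
$$\Gamma=\Gamma_m\Big(\frac{E(C/m+\sigma)}a,\ \frac{3C}E\Big),\qquad P=288C^2+72a\Gamma.$$
With probability at least $1-\delta$, Algorithm 1 satisfies (1), makes at most $m$ launches, and has
$$R_T\le9C\sqrt T+\frac{4P\Delta_0}{a(a+\Delta_0)}+\Gamma\ \lesssim\ C\sqrt T+\frac{C^2}a+\Gamma.$$

The proof is in Appendix B.1.

### 5.2 Matching the Lower Bounds

**Theorem 4.** Theorem 3 applies with the following parameters.

(a) For $K$ arms, $C\asymp\sqrt{K\log(4K(1+\log_2T)/\delta)}$ and $E=3C$.

(b) For the ball with $\mu_0=1/2$, $C=\widetilde O(d)$ and $\sqrt d\le E=\widetilde O(\sqrt d)$.

(c) For MDPs with returns divided by $H$, $E=3C$. Here $C^2=\widetilde O(SAH)$ in the tabular case and $C^2=\widetilde O(d^3H^2)$ in the low-rank case.

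Consequently, Theorem 1 is tight up to absolute constants. Theorem 2 and Corollary 1 are tight up to logarithms.

**Corollary 2 (Number of launches).** Assume the conditions of Theorem 1. Let $\ell=\log(1/a)$ and $m^\circ=\ell/\log(1+\min\{K,\ell\})$.

- If $m\ge4m^\circ$, then $R^\star_m\lesssim R^\star_\infty$.
- At $T=\lceil KL/a^2\rceil$, the inequality $R_m^\star\le\lambda R_\infty^\star$ forces $m\ge c_\lambda m^\circ$, where $c_\lambda>0$ depends only on $\lambda$.

The proofs are in Appendices B.2 and B.3.

For the switching claim in Section 1.1, fix $K$ and take $a=T^{-1/2}$ and $\delta=1/T$. For large $T$, Theorem 1 gives $R_m^\star\gtrsim_K\sqrt T\,(\sqrt T/\log T)^{1/(m+1)}$. Each additional launch requires a policy switch, and the claim follows.

## 6 Conclusion

An unknown baseline gap must be paid for in either regret or launches, and we have determined this trade-off in three standard settings. Matching lower bounds remain open for general linear action sets and for low-rank MDPs. Our results concern high-probability regret. For expected regret, randomizing the deposit sizes may change the logarithmic factors.

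## A Detailed Proofs for Lower Bounds

Fix an $(m,R)$-good algorithm. Call a run *successful* if it has the three properties in Definition 1.

### A.1 Proof of Theorem 1

**Lemma 2.** Let $\mathbb P,\mathbb P'$ be the laws of two instances whose means lie in $[1/4,3/4]$ and differ by at most $\gamma$. Let $F$ be an event that is decided before more than $n$ rewards from the differing arms have been seen. If $n\gamma^2\le L/12$ and $\mathbb P'(F)\le\delta$, then $\mathbb P(F)\le\delta^{1/4}$.

*Proof.* Let $\Lambda=d\mathbb P/d\mathbb P'$ on the history stopped just before reward number $\lfloor n\rfloor+1$ from those arms. Under $\mathbb P'$, each nontrivial factor of $\Lambda$ has conditional second moment at most $e^{6\gamma^2}$, in both reward models. By Cauchy–Schwarz,
$$\mathbb P(F)\le\delta^{1/2}e^{3n\gamma^2}\le\delta^{1/4}.\qquad∎$$

For $0<\epsilon\le1/4$, put $n_\epsilon=L/(48\epsilon^2)$ and $t_\epsilon=\lfloor R/\epsilon+n_\epsilon\rfloor+1$.

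**Lemma 3.** Suppose all means lie in $[1/4,1/2]$, arm $i$ has mean at least $1/2-\epsilon$, and $t_\epsilon\le T$. With probability at least $1-\delta^{1/4}$, arm $i$ is pulled more than $n_\epsilon$ times by episode $t_\epsilon$.

*Proof.* Raise the mean of arm $i$ to $1/2+\epsilon$. In that instance, making at most $n_\epsilon$ pulls incurs regret at least $\epsilon(t_\epsilon-n_\epsilon)>R$. Apply Lemma 2 with $\gamma=2\epsilon$. ∎

**The first term.** Let $\epsilon=\sqrt{KL/T}\le1/4$ and give all arms mean $1/2-\epsilon$. If $R\le\epsilon T/48$, then $t_\epsilon\le T$. With probability at least $1-K\delta^{1/4}>\delta$, the regret then exceeds $K\epsilon n_\epsilon=\epsilon T/48$. This is a contradiction, so $R>\sqrt{KLT}/48$.

**The second term.** Give all arms mean $1/4$. If $t_{1/4}\le T$, Lemma 3 and (1) give $at_{1/4}\ge KL/12$. Otherwise the same inequality follows from $T\ge KL/a$. Since $t_{1/4}\le4R+L/3+1$ and $a\le2^{-9}$, we obtain
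$$R\ge KL/(50a).$$
In particular, $t_\epsilon\le3R/\epsilon$ whenever $a\le\epsilon\le1/4$.

**The third term.** Set
$$k=\max\{K/m,\sqrt K\},\qquad\rho=\frac{600aR}{kL}\ge12,\qquad\epsilon_j=\frac{\rho^{-j}}4.$$
Suppose, for a contradiction, that $\epsilon_m\ge\max\{2a,3R/T\}$. Then $m\le\log T$ and $12R\le T$. We construct an instance and exploratory episodes $s_1,\dots,s_m$ with
$$s_j\le\frac{3R}{\epsilon_j},\qquad T_0(s_j)\ge\frac{kL}{192a\epsilon_j}>\frac{3R}{\epsilon_{j-1}}.\tag{3}$$

*Case $k=K/m$.* Divide the arms into $m$ groups, each of size at least $k/2$. Give group $j$ mean $1/2-\epsilon_j$, which is at most $\tau-\epsilon_j/2$. Let $s_j$ be the first episode at which every arm of group $j$ has more than $n_{\epsilon_j}$ pulls.

Lemma 3 gives the deadline in (3). All arms lie below $\tau$, so on a successful run (1) gives
$$aT_0(s_j)\ge\frac k2\cdot n_{\epsilon_j}\cdot\frac{\epsilon_j}2=\frac{kL}{192\epsilon_j}.$$

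*Case $k=\sqrt K$.* Give all arms mean $\tau$. Let $N_j=\lceil Kn_{\epsilon_j}\rceil\le2Kn_{\epsilon_j}$, and let $s_j$ be the $N_j$-th exploratory episode. Lemma 3, applied to every arm, gives the deadline.

Now lower all means by $\gamma_j=\epsilon_j/\sqrt K\le1/48$. In the lowered instance, the event $\{s_j\le T,\ aT_0(s_j)<N_j\gamma_j\}$ violates (1), so it has probability at most $\delta$. Since $N_j\gamma_j^2\le L/24$, Lemma 2 bounds its probability in the original instance by $\delta^{1/4}$. Finally, $N_j\gamma_j\ge kL/(48\epsilon_j)$, which gives (3).

In both cases, let $s_0$ be the first exploratory episode. Lemma 1(b) gives $s_0\le5R\le3R/\epsilon_0$. All these events, together with success, hold except with probability
$$m(K+1)\delta^{1/4}+2\delta<1.$$
By Lemma 1(a), some successful run then has $m+1$ launches, a contradiction.

Therefore $\rho^m>\frac1{12}\min\{1/a,T/R\}$. With $Q=(K/m+\sqrt K)L/a$ we have $\rho\le1200R/Q$. By (2), $14400R\ge\Gamma_m(Q,1)$. ∎

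### A.2 Proof of Theorem 2

Let $\Delta=\max\{a,2R/T\}$. Each term of the claimed bound is at most $T$, so we may assume $\Delta\le2^{-9}$.

**Step 1: the prior.** Draw $\theta\sim N(0,I/\lambda_0)$, where $\lambda_0=(d-2)/(1/4+2\Delta)\in[d,4d]$. Let $\mathbb P$ be the joint law of $\theta$ and the run. We will use the algorithm's guarantee only when $\|\theta\|\le1$.

Put
$$J=[1/4+2\Delta,\ 1/4+3\Delta],\qquad p=\mathbb P(\|\theta\|^2\in J),\qquad \mathbb Q=\mathbb P(\,\cdot\mid\|\theta\|^2\in J).$$
Under $\mathbb Q$ we have $\Delta\le\Delta_0\le3\Delta$.

The mode of $\|\theta\|^2$ is the left endpoint of $J$, so translates of $J$ to the right have probability at most $p$. By Stirling's formula, the $\chi^2_d$ density is at least $1/(10\sqrt d)$ on $[d-2,d-2+\sqrt d]$. Hence $p\ge\Delta/10\ge1/T$.

Let $\mathcal F_t$ contain the history through episode $t$ and the algorithm's randomness. Let $M_t=\sum x_sx_s^\top$, summed over exploratory episodes $s\le t$. Define
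$$I_t=\operatorname{tr}M_t-\lambda_{\max}(M_t)=\min_{\|u\|=1}\sum\|x_s-\langle x_s,u\rangle u\|^2.$$
This is nondecreasing and changes only in exploratory episodes. Let $s(B)$ be the first $t$ with $I_t>B$.

Write $\operatorname{gap}(x)=\|\theta\|-\langle\theta,x\rangle$. Taking $u=\theta/\|\theta\|$ shows that, if $\|\theta\|\ge1/2$,
$$I_t\le\sum2(1-\langle x_s,u\rangle)\le4\sum\operatorname{gap}(x_s).\tag{4}$$

**Step 2: the posterior.** Fix $B\ge d^2$. Put $\lambda=8B/d$ and $\nu=\lceil d/2\rceil$. Condition on $\mathcal F_t$, on the event $I_t\le B$. The posterior is Gaussian with covariance $(\lambda_0I+M_t)^{-1}$.

At most $d/4+1$ eigenvalues of $M_t$ exceed $4B/d$. Let $W$ be the span of the other eigenvectors, so that $\dim W\ge\nu+2$. The covariance dominates $P_W/\lambda$, where $P_W$ is the projection onto $W$. We can therefore write $\theta=\theta'+g$, with $g\sim N(0,P_W/\lambda)$ independent of $\theta'$.

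Let $x$ be an $\mathcal F_t$-measurable vector in the ball. Given $\theta'$, choose a $\nu$-dimensional subspace of $W$ orthogonal to both $\theta'$ and $x$. Splitting off the component of $g$ in that subspace gives
$$\|\theta\|^2=\zeta+\xi/\lambda,\qquad\langle\theta,x\rangle^2\le\zeta,\qquad\xi\sim\chi^2_\nu\text{ independent of }\zeta.\tag{5}$$

We use the bounds of Laurent and Massart (2000, Lemma 1): each of the events $\xi\le\nu-2\sqrt{\nu y}$ and $\xi\ge\nu+2\sqrt{\nu y}+2y$ has probability at most $e^{-y}$.

**Step 3: actions are poor until $s(B)$.** If $\|\theta\|\le1$, then (5) gives $\operatorname{gap}(x)\ge\xi/(2\lambda)$. Let $F_B$ be the event that $\|\theta\|\le1$ and some exploratory episode $t$ with $I_{t-1}\le B$ has $\operatorname{gap}(x_t)<d^2/(64B)$. Since $\Pr(\xi<\nu/2)\le e^{-\nu/16}$,
$$\mathbb P(F_B)\le Te^{-d/32}\le T^{-3}.$$

Let $B_*=d^2/(512\Delta)\ge d^2$. Consider a successful run under $\mathbb Q$ outside $F_{B_*}$. Every exploratory episode up to and including $s(B_*)$ has gap at least $8\Delta\ge2(\Delta_0+a)$. This has two consequences.

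- We have $s(B_*)\le T$, since otherwise $R_T\ge\Delta T>R$.
- Each of those episodes has $\tau-V^{x_t}\ge\operatorname{gap}(x_t)/2$.

Combining the second fact with (1) and (4),
$$T_0(s(B))\ge B/(8a)\qquad\text{for all }0<B\le B_*.\tag{6}$$

Each baseline episode costs at least $\Delta$, so (6) gives $R\ge d^2/(4096a)$.

Moreover, (4) gives $R\ge B_*/4=d^2/(2048\Delta)$. The derivation of this last inequality needs only $\max\{2R,10\}/T\le\Delta\le2^{-9}$. Repeating it with $\Delta=2R/T$ yields $R\ge d\sqrt T/64$. We return to the original $\Delta$ from here on.

**Step 4: deadlines.** Let $f$ be the density of $\xi$. For $0<z\le\nu+6\sqrt{\nu\log T}$,
$$(\log f)'(z)=\frac{\nu-2-z}{2z}\ge-4\sqrt{\frac{\log T}\nu}.$$
Also $\Pr(\xi>\nu+5\sqrt{\nu\log T})\le T^{-3}$. Hence, for every interval $X$ and every $0\le h\le\frac14\sqrt{\nu/\log T}$,
$$\Pr(\xi\in X)\le e\Pr(\xi\in X+h)+T^{-3}.$$

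Put $\epsilon_B=d^{3/2}/(100B\sqrt{\log T})$, so that $h=2\lambda\epsilon_B$ is admissible. Let $t=\lfloor R/\epsilon_B\rfloor+1$, and suppose first that $t\le T$. By (5),
$$\mathbb P(I_t\le B,\ \|\theta\|^2\in J)\le e\,\mathbb P(I_t\le B,\ \|\theta\|^2\in J+2\epsilon_B)+T^{-3}.$$

On the event on the right, $\|\theta\|\le1$ and $\Delta_0\ge\epsilon_B$. Outside $F_B$, the exploratory gaps up to time $t$ are also at least $\epsilon_B$, so the regret exceeds $R$. That event therefore has probability at most $\delta p+T^{-3}$. Dividing by $p\ge1/T$, we obtain
$$s(B)\le2R/\epsilon_B\quad\text{except with $\mathbb Q$-probability }e\delta+4T^{-2}.\tag{7}$$

If instead $t>T$ and $B\le B_*$, the same deadline holds on the runs considered in Step 3, because $s(B_*)\le T$ there.

**Step 5: counting launches.** Set
$$B_1=4096aR\ge d^2,\qquad\rho=\frac{2000aR\sqrt{\log T}}{d^{3/2}}\ge e,\qquad B_j=\rho^{j-1}B_1.$$
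Suppose $B_m\le B_*$, which implies $m\le\log T$. Let $s_0$ be the first exploratory episode, and let $s_j=s(B_j)$ for $j\ge1$.

By (6) and Lemma 1(b), $T_0(s_1)\ge512R\ge s_0$. By (6) and (7), for $1\le j<m$,
$$T_0(s_{j+1})\ge\frac{\rho B_j}{8a}=\frac{2.5R}{\epsilon_{B_j}}\ge s_j.$$
These inequalities and success hold together except with $\mathbb Q$-probability
$$2\delta+T^{-2}+m(e\delta+4T^{-2})<1.$$
Lemma 1(a) gives a contradiction.

Thus $B_m>B_*$. Since $B_1\le3\rho d^{3/2}$,
$$\rho^m>\frac{\sqrt d}{3072}\min\{1/a,\ T/R\}.$$
By (2), $R\sqrt{\log T}\gtrsim\Gamma_m(d^{3/2}/a,\sqrt d)$. ∎

## B Detailed Proofs for Upper Bounds

### B.1 Proof of Theorem 3

The learner sees a prefix of an uninterrupted run. Apply the maximal sub-Gaussian inequality on each dyadic range of $n$. With probability at least $1-\delta/2$,
$$\Big|\sum_{j\le n}(Y_j-V_j)\Big|\le\sigma\sqrt n\qquad\text{for all }n\le T.\tag{8}$$
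We work on this event and that of Assumption 1. Write $D=\Delta_0+a$, $r_j=V^\star-V_j\ge0$ and $S(n)=\sum_{j\le n}r_j$.

**The constraint and the launch limit.** By (8), the slack in (1) is at least $Z$. The learner runs only when $Z\ge2$, and one episode reduces the slack by at most 2. Hence (1) holds. Every launch directly follows a deposit, so there are at most $m$ launches.

**The learner's regret.** If line 1 stops the learner, then (i) and (8) imply $V^\circ<\mu_0$. The remaining episodes therefore have no regret.

Let $N\ge1$ be the total number of learner episodes, and let $g=V^\star-V^\circ\le2$. Line 1 did not apply at $n=N-1$, so (8) gives $g\sqrt{N-1}\le3C$. Thus $g\sqrt N\le4C$, and
$$\sum_{j\le N}\frac{r_j}{\sqrt j}\le C+2g\sqrt N\le9C.\tag{9}$$
In particular, $S(n)\le9C\sqrt n$ for all $n\le N$.

**The deposits.** Let $n_i$ be the value of $n$ at alarm $i$, and define $G_i$ by the formula in line 3. We have $n_1=0$ and $D\le G_1=1-\tau\le1$. The first deposit raises $Z$ above 2, so all later alarms have $n_i\ge1$.

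At such an alarm, $Z<2$ and (8) give
$$aT_0+Dn_i\le w_i\sqrt{n_i},\qquad w_i:=\frac{S(n_i)}{\sqrt{n_i}}+3\sigma\le12C.$$
Thus $D\le12C/\sqrt{n_i}$, and so $D\le G_i\le1$.

At alarm $i+1$, the preceding deposit ensures $aT_0\ge P/G_i$. Therefore
$$P/G_i\le w_{i+1}\sqrt{n_{i+1}}.\tag{10}$$
Since $P\ge288C^2$, this implies $\sqrt{n_{i+1}}\ge24C/G_i$. Consequently,
$$n_{i+1}\ge C^2,\qquad\sqrt{n_{i+1}}\ge2\sqrt{n_i},\qquad G_{i+1}\le G_i/2.\tag{11}$$
The deposits therefore take at most $\sum_i2P/(aG_i)\le4P/(aD)$ episodes, each with regret $\Delta_0$.

**Running out of launches.** Suppose alarm $m+1$ occurs. By (9) and (11),
$$\sum_{i=2}^{m+1}w_i=3m\sigma+\sum_{j\le N}r_j\sum_{i:\,n_i\ge j}n_i^{-1/2}\le3m\sigma+18C.$$

For $2\le i\le m$ we have $D\le G_{i+1}\le G_i/2$. Part (ii) gives $G_i\le D+E/\sqrt{n_i}$. Together these imply $G_i\sqrt{n_i}\le2E$. At the last alarm, $G_{m+1}\sqrt{n_{m+1}}\le12C$ by definition.

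Rewrite (10) as $G_{i+1}/G_i\le G_{i+1}\sqrt{n_{i+1}}\,w_{i+1}/P$. Multiplying over $i\le m$ and applying the AM–GM inequality,
$$D\le G_{m+1}\le\frac{12C(2E)^{m-1}}{P^m}\prod_{i=2}^{m+1}w_i\le\frac{6C}E\Big(\frac{36E(C/m+\sigma)}P\Big)^m.$$

Let $Q$ and $\kappa$ be the arguments that define $\Gamma$. Since $P>72a\Gamma$, we obtain
$$D<\kappa(Q/\Gamma)^m\le\max\{a,\ \Gamma/T\},$$
where the last step uses (2). But $D\ge a$, so $D<\Gamma/T$. Playing the baseline until the end thus costs at most $\Gamma$.

Adding the three contributions to the regret proves the theorem. ∎

### B.2 Proof of Theorem 4

**(a) Multi-armed bandits.** We use successive elimination (Even-Dar et al., 2006). Put
$$\beta=2\sqrt{\log(4K(1+\log_2T)/\delta)}.$$
In sweep $s$, pull each surviving arm once. Then discard any arm whose empirical mean trails the leader's by more than $2\beta/\sqrt s$.

As in (8), with probability at least $1-\delta/2$, all empirical means after $s$ pulls are accurate to $\beta/\sqrt s$. An optimal arm then always survives.

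Order the arms by their total numbers of pulls, $N_1\ge\dots\ge N_K$. Let $g_k$ be the gap of arm $k$ to $V^\circ$. If $N_k\ge2$, arm $k$ survived sweep $N_k-1$, so $g_k\sqrt{N_k-1}\le4\beta$. Its $(s+1)$-th pull occurs after time $ks$, because arms $1,\dots,k$ all take part in the first $s$ sweeps.

Treating the first sweep separately,
$$\sum_{j\le T}\frac{V^\circ-V_j}{\sqrt j}\le2\sqrt K+\sum_kg_k\sum_{s=1}^{N_k-1}\frac1{\sqrt{ks}}\le2\sqrt K+\sum_k\frac{8\beta}{\sqrt k}\le18\beta\sqrt K.$$

Under the conditions of Theorem 1, $\beta\asymp\sigma\asymp\sqrt L$. The arguments of $\Gamma_m$ in Theorem 3 are then $Q\asymp(K/m+\sqrt K)L/a$ and $\kappa=1$. This matches Theorem 1.

**(b) The ball.** LinUCB has regret $\widetilde O(d\sqrt k)$ over $k$ episodes with high probability (Abbasi-Yadkori et al., 2011). Our learner runs stages $k=d^2,2d^2,4d^2,\dots$. In stage $k$, set $\eta=d/\sqrt k\le1$ and proceed as follows.

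1. Run LinUCB for $k$ episodes. Let $u$ be its average action, normalized to unit length. If the average is zero, take any unit vector.
2. Play $u$ for $k$ episodes, and let $\bar Y$ be the mean return.
3. Take an orthonormal basis $e_1,\dots,e_{d-1}$ of $u^\perp$. Play each action $\sqrt{1-\eta}\,u\pm\sqrt\eta\,e_i$ exactly $k/d$ times. Let $\hat v_i$ be the difference of the two mean returns, divided by $2\sqrt\eta$.

Normalizing an action at most doubles its gap, so $\operatorname{gap}(u)=\widetilde O(\eta)$. Each pair of actions in step 3 has average gap at most $\operatorname{gap}(u)+\eta$. The stage therefore has length at most $4k$ and regret $\widetilde O(d\sqrt k)$.

The regret after any $n$ episodes is then $\widetilde O(d\sqrt n)$. During the first stage, this follows from the trivial bound $2n$. This gives (i), and we may take $C\ge2d$.

For (ii), let $v$ be the projection of $\theta$ onto $u^\perp$. Then $\|v\|^2\le2\operatorname{gap}(u)=\widetilde O(d/\sqrt k)$. Given $u$, we have $\hat v\sim N(v,\omega^2I)$ with $\omega^2=1/(2\sqrt k)$. Define
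$$\hat q=\bar Y^2+\|\hat v\|^2-(d-1)\omega^2.$$
The Gaussian and $\chi^2$ tail bounds give
$$\big|\hat q-\|\theta\|^2\big|\le\widetilde O\big(k^{-1/2}+\omega\|v\|+\omega^2\sqrt d\big)\le\varepsilon_k,$$
for a known $\varepsilon_k=\widetilde O(\sqrt{d/k})$. A union bound covers all stages.

Report $U_n=\min\{1,\sqrt{\max\{1/4,\hat q+\varepsilon_k\}}\}$, using the last completed stage. For $n\ge4d^2$, that stage has $k\ge n/16$. The map $q\mapsto\sqrt{\max\{1/4,q\}}$ is nondecreasing and 1-Lipschitz, so (ii) holds with $E=\widetilde O(\sqrt d)$. Enlarging $E$ if necessary, we may assume $E\ge\sqrt d$.

Hence $Q=\widetilde O(d^{3/2}/a)$ and $\kappa=\widetilde O(\sqrt d)$, which matches Theorem 2.

**(c) MDPs.** For every $n$, with probability at least $1-\delta$:

- MVP has regret $O\big(\sqrt{SAH^3n\log^5(SAHn/\delta)}\big)$ in tabular MDPs (Zhang et al., 2023, Theorem 1).
- LSVI-UCB has regret $\widetilde O(\sqrt{d^3H^4n})$ in low-rank MDPs (Jin et al., 2020, Theorem 3.1).

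Restarting on blocks of doubling length makes these bounds hold for all $n\le T$ at once, up to logarithms. Dividing by $H$ gives (i).

In the tabular case, the upper bound differs from Corollary 1 by logarithms and by a factor of at most $m$ in $Q$. This factor is logarithmic when $m\le\log T$. When $m>\log T$ we have $a^{-1/m}\lesssim1$, so the term $C^2/a$ dominates $\Gamma$. ∎

### B.3 Proof of Corollary 2

Taking $m=T$ in Theorems 1 and 4 gives $R_\infty^\star\asymp\sqrt{KLT}+KL/a$. For general $m$, let
$$Q=\Big(\frac Km+\sqrt K\Big)\frac La\asymp\frac{KL}{a\min\{m,\sqrt K\}}.$$

If $m\ge4m^\circ$, then
$$a^{-1/m}\le(1+\min\{K,\ell\})^{1/4}\lesssim\min\{m,\sqrt K\}.$$
Hence $\Gamma_m(Q,1)\lesssim KL/a$, which proves the first claim.

At $T=\lceil KL/a^2\rceil$ we have $R^\star_\infty\asymp KL/a$ and $\Gamma_m(Q,1)\ge Q(2a)^{-1/(m+1)}$. Thus $R^\star_m\le\lambda R^\star_\infty$ implies
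$$\frac{\ell-\log2}{m+1}\le\log\big(c\lambda\min\{m,\sqrt K\}\big)$$
for an absolute constant $c$. If $m\ge\ell$, then $m\gtrsim m^\circ$ already. Otherwise $\min\{m,\sqrt K\}\le\min\{\ell,K\}$, and the display gives $m\ge c_\lambda m^\circ$. ∎
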